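# Certifying Soft Stability Below the Monte Carlo Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The soft stability of a feature attribution is the fraction of additive perturbations that leave the prediction unchanged. Jin et al. (2025) certify it to accuracy $\varepsilon$ with $O(\varepsilon^{-2})$ independent samples, and they advocate smoothing the classifier by keeping each feature with probability $\lambda$. We show that any such smoothing lowers the exponent $2$ when the radius is a fixed fraction of a large dimension. A non-adaptive lattice sampler keeps the Monte Carlo rate for every classifier, and certifies every smoothed classifier with $O(\varepsilon^{-2+c})$ queries. The certificate allows a fixed tolerance for near ties, without which no dimension-free certificate exists. For two classes, the best possible saving $c$ is of order $1-\lambda$, up to one logarithmic factor. The proof rests on a structure theorem: a smoothed classifier that is rarely near a tie has a decision function close to a polynomial of small weight.

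## 1. Introduction

Users of an opaque model often ask which input features are responsible for its prediction. A feature attribution answers by selecting some of them. The answer is of little use if revealing a few more features changes the prediction.

Xue et al. (2023) rule out such changes at small radii by smoothing the classifier heavily. Jin et al. (2025) instead measure how often the prediction survives, a quantity they call the *stability rate*. Their Theorem 3.1 estimates it within $\varepsilon$, with confidence $1-\delta$, from $\log(2/\delta)/(2\varepsilon^2)$ independent perturbations. They also find that mild smoothing tends to raise the rate at little cost in accuracy.

In that analysis, smoothing makes certification more expensive, because each smoothed prediction is itself an expectation. The best general methods for such nested problems also need order $\varepsilon^{-2}$ queries (Giles and Haji-Ali, 2019; Lee and Valiant, 2021). We know of no earlier dimension-free bound with a smaller exponent. Our contributions are the following.

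**Lattice Sampling Beats Independent Sampling** We replace the independent perturbations by a random lattice. This recovers the guarantee of Jin et al. for every classifier, up to a constant factor. For smoothed classifiers it saves a power of $\varepsilon$, with no assumption on the base model (Section 3).

**Smoothed Decisions Are Tied or Simple** Either near ties are frequent, or the decision function has a concentrated spectrum. The first case leaves room for error, and in the second a lattice integrates the function unusually well (Section 4.2).

**The Saving Is Nearly Optimal** For two classes, fixed tolerance and fixed relative radius, the optimal query complexity in high dimension is $\varepsilon^{-2+\widetilde\Theta(1-\lambda)}$. No saving is possible without smoothing, without a tolerance, or at very small relative radii (Sections 3.1 and 4.3).

## 2. Background and Overview

### 2.1. Attributions and Smoothing

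A classifier $f:\mathbb R^n\to\mathbb R^m$ outputs a vector of class probabilities, which may be one-hot. A *query* is one evaluation of $f$. Fix an input $x$ and an attribution $\alpha\in\{0,1\}^n$. We identify the $d\ge2$ unselected features with $[d]$, so a perturbation is a set $A\subseteq[d]$. For $1\le r\le d$, let $\Delta_r=\{A:|A|\le r\}$, with the uniform distribution.

**Definition 2.1** (Multiplicative Smoothing; Xue et al., 2023). For $0<\lambda\le1$, let $M_\lambda f(x)=\mathbb E_{z\sim\mathrm{Bern}(\lambda)^n}f(x\odot z)$.

Write $F(A)=M_\lambda f(x\odot(\alpha+\mathbf 1_A))$. The case $\lambda=1$ is the unsmoothed classifier.

### 2.2. Soft Stability and Certificates

Let $y$ be the class being explained, that is, the prediction of $F(\emptyset)$. It is given to the certifier. Define the *margin* and the *decision* by
$$G(A)=\tfrac12\Big(F_y(A)-\max_{y'\ne y}F_{y'}(A)\Big),\qquad g=\operatorname{sgn}G,$$
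with $\operatorname{sgn}0=1$. Note that $|G(A)-G(B)|\le\|F(A)-F(B)\|_\infty$.

**Definition 2.2** (Soft Stability; Jin et al., 2025). The stability rate is $\tau_r=\Pr_{A\sim\Delta_r}[F(A)\text{ predicts }y]$.

**Definition 2.3** (Certificate). For a tolerance $0<\gamma\le1/4$, let $\tau^-=\Pr_{\Delta_r}[G>\gamma]$ and $\tau^+=\Pr_{\Delta_r}[G\ge-\gamma]$. An $(\varepsilon,\gamma)$-*certificate* is a number in $[\tau^--\varepsilon,\ \tau^++\varepsilon]$.

Thus a *near tie*, meaning a set with $|G|\le\gamma$, may be counted either way. If near ties have probability at most $\varepsilon$, a certificate is within $2\varepsilon$ of $\tau_r$.

Throughout, $0<\varepsilon,\delta<1/2$, and we set $k=\min\{r,\lfloor d/2\rfloor\}$, $p=k/d$ and $q=1-\lambda$. When $\lambda<1$, we also set
$$s=\frac1{q\gamma^2}\ge16,\qquad \Lambda=\log\frac sp,\qquad \kappa=\frac1{s\Lambda\log s}.$$
The letters $c,C$ denote positive absolute constants that may change between occurrences.

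## 3. Certifying Soft Stability

We first explain why a tolerance is needed, and then give the algorithm.

### 3.1. Challenges in Certifying Smoothed Classifiers

The theorem of Jin et al. assumes exact predictions. For a smoothed classifier these must be estimated from queries, and then no method can avoid a tolerance. In all lower bounds we take $x=\mathbf 1$ and two classes, and call an unselected feature *visible* if it is nonzero.

**Proposition 3.1** (A Tolerance Is Necessary). *Fix $0<\lambda<1$, and let $d\to\infty$ with $k/d\to p_0>0$. Estimating $\tau_r$ within $p_0/3$, with probability $3/4$, requires $\Omega(d)$ queries.*

*Proof.* Let $f$ always give class 1 the score $1/2+\eta$, where $0<\eta<\lambda q^d/2$. Then $\tau_r=1$. For $i\in[d]$, change this score to $0$ when the visible set is exactly $\{i\}$. The smoothed prediction now flips at every $A\ni i$, so $\tau_r\to1-p_0$. A query distinguishes $f$ from at most one of these $d$ alternatives. □

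### 3.2. Estimating Soft Stability with a Lattice

Let $\pi_j=\binom dj/|\Delta_r|$ for $0\le j\le r$. Given $u=(u_0,\dots,u_d)\in[0,1)^{d+1}$, let $J$ be the least $j$ with $\pi_0+\dots+\pi_j>u_0$. Let $A(u)$ consist of the indices of the $J$ smallest of $u_1,\dots,u_d$. If $u$ is uniform, then $A(u)$ is uniform on $\Delta_r$.

For a prime $N$, draw $a,v\in\mathbb Z_N^{d+1}$ and $\xi^{(0)},\dots,\xi^{(N-1)}\in[0,1)^{d+1}$ uniformly and independently. For $\phi:2^{[d]}\to[-1,1]$, define
$$u^{(j)}=\frac{((a+jv)\bmod N)+\xi^{(j)}}N,\qquad Q_N\phi=\frac1N\sum_{j=0}^{N-1}\phi\big(A(u^{(j)})\big).$$

**Theorem 3.2** (Lattice Estimation). *Let $\bar\phi$ be the mean of $\phi$ on $\Delta_r$.*

*(a) For every $\phi$, we have $\mathbb E|Q_N\phi-\bar\phi|\le N^{-1/2}$.*

*(b) If $\lambda<1$, then $\mathbb E|Q_N\phi-\bar\phi|\le CN^{-1/2}\beta^{c\kappa}$, where*
$$\beta=\Pr_{\Delta_r}[|G|\le\gamma]+\mathbb E_{\Delta_r}|\phi-g|+\frac1N+\frac1k.$$

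The proof is in Section 4.2. Take $\phi=\pm1$ according to whether the prediction is $y$. By (a), the median of $O(\log(1/\delta))$ runs with $N=O(\varepsilon^{-2})$ gives the guarantee of Jin et al. By (b), the same estimator is polynomially more accurate on a smoothed classifier with few near ties. Our main theorem needs no assumption about near ties.

**Theorem 3.3** (Certification Below the Monte Carlo Rate). *For every $f,x,\alpha,r$ and every $\lambda<1$, a non-adaptive algorithm outputs an $(\varepsilon,\gamma)$-certificate with probability $1-\delta$. It examines*
$$O\Big(\varepsilon^{-2}\,(\varepsilon+1/k)^{c\kappa}\log(1/\delta)\Big)$$
*perturbations and spends $O(\gamma^{-2}\log(m/\varepsilon))$ queries on each. In particular, $O(\varepsilon^{-2+c\kappa}\log(1/\delta))$ perturbations suffice when $k\ge1/\varepsilon$.*

*Proof.* At each lattice point $A$, average $f$ over fresh masks to get an empirical margin $\hat G$. By Hoeffding's inequality and a union bound over classes, the stated number of queries gives $\Pr[|\hat G-G|>\gamma/4]\le\varepsilon/16$. The *vote* of $A$ is $\operatorname{sgn}\hat G$ if $|\hat G|>\gamma/2$, and $0$ otherwise. Let $\bar v$ be the average vote. One run outputs $(1+\bar v)/2$.

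For the analysis, clip $\hat G$ to $[G-\gamma/4,G+\gamma/4]$. This changes a vote by at most $\varepsilon/8$ in expected absolute value. The clipped vote lies in $\{0,g(A)\}$. It equals $0$ if $|G|\le\gamma/4$, and $g(A)$ if $|G|>\gamma$. Let $\phi(A)$ be its expectation and let $\nu=\mathbb E(1-|\phi|)$. Then $\mathbb E|\phi-g|=\nu$ and $\Pr[|G|\le\gamma/4]\le\nu$. Since $\mathbb E[(1\pm\phi)\mathbf 1_{|G|\le\gamma}]\ge\nu$, we also have
$$2\tau^--1+\nu\le\bar\phi\le2\tau^+-1-\nu.\tag{1}$$

Given the lattice, the clipped votes are independent, with variances at most $1-|\phi|$. Apply Theorem 3.2(b) with tolerance $\gamma/4$, which changes $\kappa$ by a constant factor. For $N\ge1/\varepsilon$,
$$\begin{aligned}\mathbb E|\bar v-\bar\phi|&\le\frac\varepsilon8+\sqrt{\frac\nu N}+\frac{C(\nu+\varepsilon+1/k)^{c\kappa}}{\sqrt N}\\&\le\frac\varepsilon8+\frac{C(\varepsilon+1/k)^{c\kappa}}{\varepsilon\sqrt N}\,(\nu+\varepsilon).\end{aligned}$$
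A prime $N$ of order $\varepsilon^{-2}(\varepsilon+1/k)^{2c\kappa}$ makes this at most $(\nu+\varepsilon)/4$. By Markov's inequality and (1), a run gives a certificate with probability at least $3/4$. Output the median of $O(\log(1/\delta))$ runs. □

## 4. Mild Smoothing Lowers the Exponent

Smoothing acts on set functions by $M_{1-q}h(A)=\mathbb E\,h(A\setminus W)$. Here $W$ is *$q$-random*: it contains each element independently with probability $q$. Call a function *$q$-smooth* if it equals $M_{1-q}h$ for some $h$ with values in the probability simplex. Our $F$ is $q$-smooth, since the masking of the selected features can be absorbed into $h$.

### 4.1. Summary of Main Theoretical Findings

The spectrum of a smoothed *score* decays with the degree (Jin et al., 2025). We need a stronger property, and we need it for the *decision*.

> (**Finding 1**) Under a product measure, if near ties have probability $\mu$, the decision is within $O(\mu^{c\kappa})$ of a polynomial of weight at most $1/\mu$.

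The stability rate is defined on $\Delta_r$, whose measure is not a product.

> (**Finding 2**) If near ties are rare, the decision on $\Delta_r$ can be coupled with the decision of another smoothed classifier under a product measure.

The resulting gain has a limit.

> (**Finding 3**) No algorithm saves more than $O(1-\lambda)$ in the exponent. For two classes, this is attained up to the factor $\Lambda$.

### 4.2. Upper Bounds via Boolean Function Analysis

Let $Y$ be a $p$-random subset of $[d]$, and let $\sigma=\sqrt{p(1-p)}$. The functions $\chi_V(Y)=\prod_{i\in V}(\mathbf 1_{i\in Y}-p)/\sigma$ form an orthonormal basis. Write $\Phi^{\le K}$ and $\Phi^{>K}$ for the parts of $\Phi$ of degree at most $K$ and above $K$. The *weight* of a polynomial $P=\sum_Vc_V\prod_{i\in V}(\mathbf 1_{i\in Y}-p)$ is $w(P)=\sum_V3^{|V|}|c_V|$.

**Theorem 4.1** (Structure of Smoothed Decisions). *Let $F$ be $q$-smooth, let $p\in(0,1/2]$ be arbitrary, and suppose $\Pr[|G(Y)|\le\gamma]\le\mu\le1$.*

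*(a) For each integer $K\ge0$, there is a polynomial $P_K$ of degree at most $K$ with*
$$w(P_K)\le e^{C\Lambda K},\qquad\|g^{\le K}-P_K\|_2\le e^{C\Lambda K}\mu^{1/4}.$$

*(b) For integers $t\ge1$ and $K\ge Cts\log s$, we have $\|g^{>K}\|_2\le2^{-t}+e^{Cs\Lambda t}\mu^{1/16}$.*

Now return to $p=k/d$. Put $p'=\lfloor pN\rfloor/N$ and $Y(u)=\{i\in[d]:u_i<p'\}$.

**Lemma 4.2** (Transfer to a Product Measure). *Suppose $\Pr_{\Delta_r}[|G|\le\gamma]+1/N+1/k\le\beta\le(p/s)^C$. Then $p'\ge p/2$, and there is a $(q/2)$-smooth $F'$ whose margin $G'$ and decision $g'$ satisfy*
$$\Pr_u\big[\,|G'(Y(u))|\le\gamma/2\ \text{ or }\ g'(Y(u))\ne g(A(u))\,\big]\le\beta^{1/5}.$$

These two results are proved in Appendices A and B.

**Lemma 4.3** (Lattice Error). *For a polynomial $P$ in the $p'$-biased basis,*
$$\mathbb E\Big|\frac1N\sum_jP(Y(u^{(j)}))-\mathbb EP\Big|\le w(P)\,N^{-3/4}.$$

*Proof.* We have $P(Y(u^{(j)}))=\Phi(a+jv)$ for a function $\Phi$ on $\mathbb Z_N^{d+1}$. The Fourier coefficients of a centered interval indicator on $\mathbb Z_N$ vanish at $0$, and have modulus at most $1/(2|\ell|)$ for $0<|\ell|\le N/2$. Their $\ell^{4/3}$ norm is therefore at most $3$. This norm is multiplicative over coordinates, so $\|\hat\Phi\|_{4/3}\le w(P)$.

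The error equals $\sum_{\ell\ne0,\ \ell\cdot v=0}\hat\Phi(\ell)e^{2\pi i\ell\cdot a/N}$. By Jensen's inequality and Parseval's identity in $a$, its absolute moment of order $4/3$ is at most
$$\mathbb E_v\Big(\sum_{\ell\ne0,\ \ell\cdot v=0}|\hat\Phi(\ell)|^2\Big)^{2/3}\le\sum_{\ell\ne0}|\hat\Phi(\ell)|^{4/3}\Pr[\ell\cdot v=0]\le\frac{w(P)^{4/3}}N.\qquad\square$$

*Proof of Theorem 3.2.* The points $u^{(j)}$ are uniform and pairwise independent. So the lattice average of any function of $u$ has expected error at most $N^{-1/2}$ times its $L^2$ norm. This proves (a).

For (b), let $\mu=\beta^{1/5}$ and $t=\lfloor c_1\kappa\log(1/\mu)\rfloor$, for a small absolute constant $c_1$. If $t\le0$ or $\beta>(p/s)^C$, then $\beta^{c\kappa}$ is bounded below and (a) suffices.

Otherwise take $F'$ from Lemma 4.2, and apply Theorem 4.1 to it with parameters $(q/2,\gamma/2,p')$. This changes $s$ and $\Lambda$ by constant factors. Let $K=\lceil Cts\log s\rceil$. For small $c_1$, the exponential factors in that theorem are at most $\mu^{-1/32}$. Hence $w(P_K)\le1/\mu\le N^{1/5}$, and
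$$\|\phi(A(u))-P_K(Y(u))\|_2\le\sqrt{2\beta+4\mu}+2^{-t}+2\mu^{1/32}\le C\beta^{c\kappa}.$$
This difference contributes error at most $CN^{-1/2}\beta^{c\kappa}$. By Lemma 4.3, $P_K$ contributes at most $N^{-11/20}\le N^{-1/2}\beta^{1/20}$. □

### 4.3. The Optimal Exponent

For fixed $\gamma$ and $p$, the saving in Theorem 3.3 has order $q/\log^2(1/q)$ as $q\to0$. With two classes, we can remove one logarithm and the factor $\gamma^2$ from the exponent.

**Theorem 4.4** (Two Classes). *If $m=2$, $\lambda<1$ and $k\ge1/\varepsilon$, then an $(\varepsilon,\gamma)$-certificate can be found with probability $1-\delta$ using*
$$O\big(\gamma^{-3}\,\varepsilon^{-2+c(1-\lambda)/\Lambda}\log(1/\varepsilon)\log(1/\delta)\big)\ \text{ queries.}$$

**Theorem 4.5** (Lower Bounds). *Let $0.95\le\lambda\le1$ and $\varepsilon\le10^{-8}$. Consider any algorithm, possibly adaptive, that outputs an $(\varepsilon,\gamma)$-certificate with probability $3/4$ for every two-class $f$.*

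*(a) If $d\to\infty$ with $k/d\to p_0>0$, then for all large $d$ it makes $\Omega(\varepsilon^{-2+20(1-\lambda)})$ queries in the worst case.*

*(b) If $r/d\le\varepsilon^2/25$, it makes $\Omega(\varepsilon^{-2})$ queries in the worst case.*

Both theorems are proved in Appendix C. At $\lambda=1$, part (a) shows that the exponent of Jin et al. cannot be improved for arbitrary classifiers.

## 5. Related Work

**Certifying Feature Attributions** The stability framework and the operator $M_\lambda$ come from Xue et al. (2023). Soft stability, its sampling certificate, and the spectral study of $M_\lambda$ come from Jin et al. (2025). They ask how smoothing changes the value of the stability rate, whereas we ask how it changes the cost of finding it.

**Nested Estimation** Lee and Valiant (2021) show that estimating the fraction $\rho$ of positively biased coins, with bias gap $\gamma$, takes $\Theta(\rho\,\varepsilon^{-2}\gamma^{-2}\log(1/\delta))$ flips. We avoid their lower bound because the scores of different perturbations constrain one another. Theorem 4.5 reduces to the classical sampling lower bound (Canetti et al., 1995).

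**Lattices and Medians** Our sampler is the two-point construction of Chor and Goldreich (1989), viewed as a randomly shifted lattice. Random lattices and medians of randomized rules are known to converge quickly for integrands with decaying spectra (Kritzer et al., 2019; Goda and L'Ecuyer, 2022; Pan, 2025). Lemma 4.3 is an argument of that kind. What is new is that it applies to the discontinuous decision of an arbitrary smoothed model.

**Sensitivity and Spectra** The closest precedent for Theorem 4.1 is Gopalan et al. (2016). They prove exponential Fourier tails for Boolean functions of bounded sensitivity by counting subcubes of full degree. Passing from such counts to $\ell^1$ bounds follows Mansour (1995) and Tal (2017). Those results do not apply here, because $g$ may have unbounded sensitivity, both at near ties and under feature additions. Our counting uses Huang's (2019) theorem. Its scheme of recovering most of a set from a random superset and then recursing resembles that of Alweiss et al. (2021). Theorem 4.4 combines control variates, Maurey's sampling lemma (Pisier, 1981), and the Chow-parameter argument (see De et al., 2014).

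## 6. Discussion

**Size of the Gain** The improvement is asymptotic. Our constants are poor, and we claim no speedup at accuracies such as $\varepsilon=0.1$. Theorem 4.5 shows that the worst-case saving must be small when smoothing is very mild. The algorithm of Theorem 3.3 only sorts and averages, whereas that of Theorem 4.4 is efficient in queries but not in time.

**Open Questions** For two classes, a factor $\Lambda$ separates the upper and lower bounds on the saving. We also do not know whether the term $1/k$ in Theorem 3.3 can be removed at fixed $p$.

## 7. Conclusion

The rate $\varepsilon^{-2}$ is optimal for certifying the soft stability of arbitrary classifiers, but not of smoothed ones. At radii proportional to a large dimension, a random lattice lowers the exponent for every $\lambda<1$. At fixed tolerance, the saving is optimal up to logarithmic factors.

## A. Analysis of Smoothed Decisions

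This appendix proves Theorem 4.1. Vector norms are Euclidean, and $\mathbb E_p$ is expectation over a $p$-random set. Write $A+i=A\cup\{i\}$ and $A-i=A\setminus\{i\}$. Let $\partial_i\Phi(A)=\Phi(A+i)-\Phi(A-i)$ and $\partial_S=\prod_{i\in S}\partial_i$.

The *face* through $A$ with directions $S$ is the interval of sets $[A\setminus S,A\cup S]$. Its *top* is $A\cup S$. Its probability is exactly $p^{-|S|}$ times that of its top, and at most $p^{-|S|}$ times that of any of its vertices.

### A.1. Gradient Bounds

For $0<\theta<q$, we can split the smoothing as $F=M_{1-\theta}F_1$, where $F_1$ is $q_1$-smooth and $q_1=(q-\theta)/(1-\theta)\ge q-\theta$. For $\theta$-random $W$ and $j\notin A$,
$$\partial_jF(A)=(1-\theta)\,\mathbb E\,\partial_jF_1(A\setminus W).\tag{2}$$

**Lemma A.1** (Gradients). *Let $F$ be $q$-smooth.*

*(a) For every $A$, we have $\sum_{i\in A}\|\partial_iF(A)\|^2\le1/q$.*

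*(b) The function $\Gamma_F(A)=\sum_{j\notin A}\|\partial_jF(A)\|^2$ satisfies $\|\Gamma_F\|_\ell\le8\ell/(pq^2)$ for all integers $\ell\ge1$.*

*Proof.* (a) For $q$-random $W$ and $i\in A$,
$$F(A-i)-F(A)=\mathbb E\big[h(A\setminus W)(\mathbf 1_{i\in W}/q-1)\big].$$
The multipliers are orthogonal, with squared norm $(1-q)/q$. Apply Bessel's inequality and $\|h\|\le1$.

(b) For an integer $a\ge0$, let $H=M_{1-\theta}(\Gamma_{F_1}^a)$. By (2) and Jensen's inequality, $\Gamma_F^a\le H$. Also $H(X-j)\le H(X)/\theta$, because $j$ is dropped with probability $\theta$. Summing over edges from their upper endpoints and using (a),
$$\mathbb E_p\Gamma_F^{a+1}\le\frac1p\,\mathbb E_p\sum_{j\in X}\|\partial_jF(X)\|^2H(X-j)\le\frac{\mathbb E_pH}{pq\theta}=\frac{\mathbb E_{p(1-\theta)}\Gamma_{F_1}^a}{pq\theta}.$$
Iterate $\ell$ times with $\theta=q/(2\ell)$. The bias stays at least $p/2$ and the smoothness parameter at least $q/2$. Each step therefore costs a factor of at most $8\ell/(pq^2)$. □

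### A.2. Counting Active Faces

Call an edge a *jump* if $F$ changes along it by at least $\gamma$ in norm. By Lemma A.1(a), at most $s$ jumps go down from any vertex. Set
$$\zeta=\frac1{\log_2s}\le\frac14,\qquad\theta=\frac\zeta{128s},\qquad s_*=(2/\theta)^{1/(1-\zeta)}.$$
Since $2/\theta\le s^4$, we have $s_*\le(2/\theta)s^{8\zeta}=O(s\log s)$.

**Lemma A.2** (Guessing Jumps). *For each $X$ there is a random set $Z_X\subseteq X$ with the following property. If $T\subseteq B\subseteq X$ and all edges at $X\setminus B$ with directions in $T$ are jumps, then*
$$\Pr\big[Z_X\subseteq B,\ |Z_X|\ge(1-\zeta)|T|\big]\ge\theta^{|B|}/2.$$

*Proof.* Split $F=M_{1-\theta}F_1$, so that $q_1\ge q/2$. For a $\theta$-random $W\subseteq X$, let
$$Z_X=\{i\in W:\|\partial_iF_1(X\setminus W)\|\ge\gamma/2\}.$$
Condition on $W\supseteq B$, which has probability $\theta^{|B|}$. Then $A'=X\setminus W$ is $A=X\setminus B$ with a $\theta$-random subset removed. The vector $\partial_iF_1(A')$ is independent of whether $i\in A'$. So Lemma A.1(a) gives
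$$(1-\theta)\sum_{i\in A}\mathbb E\|\partial_iF_1(A')\|^2\le2/q.\tag{3}$$
The same holds with $A'+j$ in place of $A'$, for $j\in B$.

By the Poincaré inequality $\operatorname{Var}\Phi\le\theta(1-\theta)\sum_i\mathbb E\|\partial_i\Phi\|^2$, both $F_1(A')$ and $F_1(A'+j)$ have variance at most $2\theta/q$. Hence $\partial_jF_1(A')$ has variance at most $8\theta/q$. For $j\in T$, its mean has norm at least $\gamma$, by (2). Chebyshev's inequality gives $\Pr[j\notin Z_X]\le32\theta s=\zeta/4$. So more than $\zeta|T|$ elements of $T$ are missed with probability at most $1/4$.

Finally, (3) and Markov's inequality give $\mathbb E|Z_X\cap A|\le\theta\cdot(4/\gamma^2)(4/q)\le1/4$. So $Z_X\not\subseteq B$ with probability at most $1/4$. □

Call $T\subseteq X$ a *star under $X$* if all edges at $X\setminus T$ with directions in $T$ are jumps.

**Lemma A.3** (Stars). *There are at most $s_*^t$ stars of size $t$ under any $X$.*

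*Proof.* We use induction on $t$, the case $t=0$ being trivial. If $Z\subseteq T$ and $T$ is a star under $X$, then $T\setminus Z$ is a star under $X\setminus Z$. So a set of size at least $(1-\zeta)t$ lies in at most $s_*^{\zeta t}$ stars of size $t$. Sum Lemma A.2, with $B=T$, over all stars of size $t$. Their number is at most $2\theta^{-t}s_*^{\zeta t}\le s_*^t$. □

A face with directions $S$ is *active* if $|G|>\gamma/2$ at all its vertices and $\partial_Sg\ne0$ on it. We use two facts about an active face.

- Each of its edges on which $g$ changes is a jump.
- For any $Z$, the coordinates in $S\cap Z$ can be fixed so that the remaining face is active. Indeed, $\partial_Sg$ is a signed sum of the values of $\partial_{S\setminus Z}g$ on these subfaces.

Let $\mathcal N_t(Y)$ be the number of active $t$-dimensional faces through $Y$.

**Lemma A.4** (Active Faces). *We have $\mathbb E_p\mathcal N_t\le(4s_*/p)^t$ and $\mathbb E_p\mathcal N_t^2\le e^{Cs\Lambda t}$.*

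*Proof.* **First moment.** We show by induction that at most $(4s_*)^t$ active $t$-faces have a given top $X$. For $t\ge1$, the function $g$ is not constant on such a face. Take a minimal $T\subseteq S$ with $g(X\setminus T)\ne g(X)$. By minimality, $T$ is a nonempty star under $X$. One of the $2^{|T|}$ ways of fixing $T$ leaves an active face with directions $S\setminus T$ and a known top. So the count is at most
$$\sum_{j=1}^t(2s_*)^j(4s_*)^{t-j}\le(4s_*)^t.$$
Summing the probabilities of the faces proves the first claim.

**Large stars in active faces.** Huang's theorem says that the degree of a Boolean function is at most the squared spectral norm of the adjacency matrix of its sensitive edges (Aaronson et al., 2021, Theorem 1). On an active face with directions $S$, the function $g$ has degree $|S|$. Write that matrix as $D+D^\top$, where $D$ records the downward edges. The row sums of $D$ are at most $s$. If $s^+$ is its largest column sum, then $|S|\le4\|D\|^2\le4ss^+$. So some vertex has at least $|S|/(4s)$ upward jumps inside the face.

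**Second moment.** Say that $S\subseteq X_1\cap X_2$ is *covered under* $(X_1,X_2)$ if $S=S_1\cup S_2$, where each $[X_i\setminus S,X_i]$ contains an active face with directions $S_i$. Let $e_t$ be the largest number of $t$-sets covered under one pair. Then $e_0\le1$.

Let $S$ be covered, with $|S|=t\ge1$. Some $S_i$ has size at least $t/2$. So some vertex $X_i\setminus B$, with $B\subseteq S$, has at least $t/(8s)$ upward jumps with directions in $B$. Let $Z$ be $Z_{X_1}$ or $Z_{X_2}$, each with probability $1/2$. By Lemma A.2,
$$\Pr\big[Z\subseteq S,\ |Z|\ge t/(16s)\big]\ge\theta^t/4.$$
If $Z\subseteq S$, fix the coordinates of $Z$ in both faces so that they remain active. This shows that $S\setminus Z$ is covered under $(X_1\setminus Z_1,X_2\setminus Z_2)$ for some $Z_1,Z_2\subseteq Z$. Hence $Z$ lies in at most $4^{|Z|}e_{t-|Z|}$ covered $t$-sets. Summing over $S$,
$$e_t\le(16/\theta)^t\max_{j\le t-t/(16s)}e_j.$$
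By induction, $e_t\le(16/\theta)^{16st}$.

Now take two active $t$-faces through $Y$, with directions $S_1$ and $S_2$. Their union $S$ is covered under $(X,X)$, where $X=Y\cup S$. Given $X$ and $S$, there are at most $3^{|S|}$ pairs $(S_1,S_2)$, and the possible $Y$ have total probability $p^{-|S|}$ times that of $X$. Therefore $\mathbb E_p\mathcal N_t^2\le\sum_{j\le2t}(3/p)^je_j\le e^{Cs\Lambda t}$. □

### A.3. From Faces to the Spectrum

We cut off the derivatives of $g$ at near ties. Let $\omega=\min\{1,\max\{0,2|G|/\gamma-1\}\}$, and define
$$U_S(Y)=\partial_Sg(Y)\min_{A\in[Y\setminus S,\,Y\cup S]}\omega(A),\qquad R_{S,j}=\partial_jU_S-U_{S+j}\quad(j\notin S).$$
Then $\|g-U_\emptyset\|_2\le\sqrt\mu$. Also $|U_S|\le2^{|S|}$, and $U_S$ vanishes off active faces.

**Lemma A.5** (Remainders). *We have $\Pr[R_{S,j}\ne0]\le p^{-|S|-1}\mu$. Moreover, $\rho_t=\sum_{|S|=t}\sum_{j\notin S}\|R_{S,j}\|_2^2$ satisfies*
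$$\rho_t\le e^{C\Lambda(t+1)}\qquad\text{and}\qquad\rho_t\le e^{Cs\Lambda(t+1)}\mu^{1/8}.$$

*Proof.* The function $R_{S,j}$ is constant on each face with directions $S+j$. Split such a face along $j$. Let $\omega_0,\omega_1$ be the minima of $\omega$ on the two halves, and $D_0,D_1$ the values of $\partial_Sg$. Then
$$R_{S,j}=D_1\omega_1-D_0\omega_0-(D_1-D_0)\min\{\omega_0,\omega_1\}=D_i(\omega_1-\omega_0),$$
where $i$ is the half with the larger minimum. If this is nonzero, the face contains a near tie. That gives the first claim.

In that case half $i$ is also active, and $|\omega_1-\omega_0|\le|\partial_j\omega(Y)|$ at one of its vertices $Y$. With $\Gamma=\sum_j(\partial_j\omega)^2$, it follows that
$$\rho_t\le4^tp^{-t-1}\,\mathbb E_p[\mathcal N_t\Gamma].\tag{4}$$

Lemma A.1 gives $\|\Gamma\|_\ell\le36\ell s^2/p$. Take $\ell=\lceil s\rceil$. By Hölder's inequality and Lemma A.4,
$$\mathbb E_p[\mathcal N_t\Gamma]\le\|\mathcal N_t\|_1^{1-2/\ell}\|\mathcal N_t\|_2^{2/\ell}\|\Gamma\|_\ell\le e^{C\Lambda(t+1)}.$$
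This proves the first bound on $\rho_t$.

Every edge on which $\omega$ changes has a near tie as an endpoint. So
$$\|\Gamma\|_1\le p^{-1}\mathbb E_p[\Gamma\mathbf 1_{|G|\le\gamma}]\le p^{-1}\sqrt\mu\,\|\Gamma\|_2.$$
Hence $\|\Gamma\|_2\le\|\Gamma\|_1^{1/4}\|\Gamma\|_3^{3/4}\le e^{C\Lambda}\mu^{1/8}$. The Cauchy–Schwarz inequality in (4) proves the second bound. □

*Proof of Theorem 4.1.* For $j\notin V$, we have $\hat\Phi(V+j)=\sigma\,\widehat{\partial_j\Phi}(V)$. Order a set $V$ as $j_1,j_2,\dots$, and let $S_a=\{j_1,\dots,j_a\}$. Applying this identity $t\le|V|$ times gives
$$\hat U_\emptyset(V)=\sigma^t\,\hat U_{S_t}(V\setminus S_t)+\sum_{a=0}^{t-1}\sigma^{a+1}\hat R_{S_a,j_{a+1}}(V\setminus S_{a+1}).\tag{5}$$

(a) Let $P_K=\sum_{|V|\le K}(\mathbb E_pU_V)\,\sigma^{|V|}\chi_V$. By Lemma A.4,
$$w(P_K)\le\sum_{t\le K}6^t\,\mathbb E_p\mathcal N_t\le e^{C\Lambda K}.$$
Use (5) with $t=|V|$ and the increasing order. Minkowski's inequality gives
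$$\|U_\emptyset^{\le K}-P_K\|_2\le\sum_{a<K}\Big(\sum_{|S|=a}\sum_{j\notin S}\|R_{S,j}^{\le K}\|_2^2\Big)^{1/2}.$$
Hypercontractivity gives $\|P\|_4\le(3/p)^{K/2}\|P\|_2$ for $P$ of degree at most $K$ (O'Donnell, 2014, Theorem 10.21). For any $R$, Hölder's inequality gives
$$\|R^{\le K}\|_2^2=\langle R,R^{\le K}\rangle\le\|R\|_2\Pr[R\ne0]^{1/4}\|R^{\le K}\|_4.$$
So $\|R^{\le K}\|_2\le(3/p)^{K/2}\Pr[R\ne0]^{1/4}\|R\|_2$. By Lemma A.5,
$$\|g^{\le K}-P_K\|_2\le\sqrt\mu+(3/p)^{K/2}(p^{-K}\mu)^{1/4}\sum_{a<K}\sqrt{\rho_a}\le e^{C\Lambda K}\mu^{1/4}.$$

(b) Use (5) with a uniformly random order, so that $S_t$ is a uniform $t$-subset of $V$. Apply Minkowski's inequality jointly over $|V|>K$ and the order, and then Parseval's identity:
$$\|U_\emptyset^{>K}\|_2\le\Big(\binom Kt^{-1}p^t\sum_{|S|=t}\|U_S\|_2^2\Big)^{1/2}+\sum_{a<t}\sqrt{\rho_a}.$$
By Lemma A.4, the first term is at most $(16s_*t/K)^{t/2}$. This is at most $2^{-t}$ when $K\ge64s_*t$. By Lemma A.5, the second term and $\|g-U_\emptyset\|_2$ sum to at most $e^{Cs\Lambda t}\mu^{1/16}$. □

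## B. Analysis of the Perturbation Distribution

*Proof of Lemma 4.2.* Since $pN\ge1$, we have $p'\ge p/2$. Let $A_j$ consist of the indices of the $j$ smallest of $u_1,\dots,u_d$. Then $A(u)=A_J$ and $Y=A_{|Y|}$. Each of $J$ and $|Y|$ is independent of the chain $(A_j)$. Let $\psi$ be $G/\gamma$ clipped to $[-1,1]$.

**Step 1: from size $J$ to size $k$.** Put $D_j=|\psi(A_j)-\psi(A_{j-1})|$ and $\mu_j=\Pr[|G(A_j)|\le\gamma]$. Then $\sum_j\pi_j\mu_j\le\beta$. Lemma A.1(a) gives $\mathbb ED_j^2\le s/j$. If neither endpoint is a near tie, then $D_j\in\{0,2\}$, so $D_j\le D_j^2$. By the Cauchy–Schwarz inequality,
$$\mathbb ED_j\le s/j+\sqrt{(\mu_{j-1}+\mu_j)\,s/j}.$$

The ratio $\sum_{i\le j}\binom di/\binom dj$ increases with $j$, and is at most $2\sqrt d$ at $j=\lfloor d/2\rfloor$. Use this for $j\le k$, and its mirror image for $k<j\le r$. It shows that the step from $j-1$ to $j$ lies between $J$ and $k$ with probability at most $2\sqrt d\min\{\pi_{j-1},\pi_j\}$.

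Next, let $H=\sum_{j\ge1}\pi_j/j$. We have $1/j\le2/(j+1)$ and $\frac1{j+1}\binom dj=\frac1{d+1}\big(\binom dj+\binom d{j+1}\big)$. Treating $j=r$ separately gives $H\le\frac4{d+1}+\frac2{r+1}\le4/k$. Summing over the steps and applying the Cauchy–Schwarz inequality,
$$\mathbb E|\psi(A_J)-\psi(A_k)|\le2\sqrt d\,\big(sH+\sqrt{2\beta sH}\big)\le C(s/p)\sqrt\beta.\tag{6}$$

**Step 2: from size $k$ to size $|Y|$.** Write $F=M_\lambda h$, and let $h_\ell(B)$ be the mean of $h$ over the $\ell$-subsets of $B$. With $L\sim\mathrm{Bin}(k,\lambda)$, we have $F(B)=\mathbb Eh_L(B)$ when $|B|=k$. Define
$$h'(B)=\mathbb Eh_{\min\{L,|B|\}}(B),\qquad F'=M_{1-q/2}h'.$$
Then $F'(B)=\mathbb Eh_{\min\{L,L'\}}(B)$, for an independent $L'\sim\mathrm{Bin}(|B|,1-q/2)$.

Let $k_1=\lceil(1-q/4)k\rceil$. For $|B|\ge k_1$, put $\bar F(B)=\mathbb E[h_L(B)\mathbf 1_{L\le k_1}]$. For such $B$, Chebyshev's inequality gives $L\le(1-7q/8)k\le L'$, except with probability $C/(qk)$. Hence $\|\bar F-F'\|^2\le C/(qk)$ at sizes at least $k_1$, and $\|\bar F-F\|^2\le C/(qk)$ at size $k$.

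The sequence $(\bar F(A_j))_{j\ge k_1}$ is a martingale as $j$ decreases, since $h_\ell(B)$ is the average of $h_\ell(B-i)$ over $i\in B$ when $\ell<|B|$. By Lemma A.1(a) applied to $F'$, its increments have second moment at most $C/(qk)$. They are orthogonal, so
$$\mathbb E\|F'(A_j)-F(A_k)\|^2\le\frac{C(1+|j-k|)}{qk}.$$
For $j<k_1$ the same bound is trivial, since $k-j>qk/4$.

We have $\mathbb E\big||Y|-k\big|\le\sqrt k+d/N$. Writing $\psi'$ for $G'/\gamma$ clipped to $[-1,1]$, we obtain
$$\mathbb E|\psi'(Y)-\psi(A_k)|^2\le C(s/p)\sqrt\beta.\tag{7}$$

The event in the lemma implies that $A_J$ is a near tie or that $|\psi(A_J)-\psi'(Y)|\ge1/2$. By (6) and (7), it has probability at most $C(s/p)\beta^{1/4}$. This is at most $\beta^{1/5}$ when the exponent in the hypothesis $\beta\le(p/s)^C$ is large enough. □

## C. Analysis of the Optimal Exponent

### C.1. The Upper Bound for Two Classes

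*Proof of Theorem 4.4.* If $\varepsilon>(p/s)^C$, then $\varepsilon^{cq/\Lambda}$ is bounded below and Theorem 3.3 suffices. So assume otherwise. We use the votes, $\phi$ and $\nu$ from the proof of Theorem 3.3. It is enough to estimate $\bar\phi$ with expected error at most $(\nu+\varepsilon)/4$.

Draw a lattice with $256\varepsilon^{-2}\le N\le C\varepsilon^{-2}$. Attach a vote $V_j$ to each point, to be computed only on demand. By pairwise independence, the average of all $N$ votes is within $3\varepsilon/16$ of $\bar\phi$ in expectation. We estimate this average with a fitted control variate.

**The candidates.** Put $\beta=3\sqrt\varepsilon$, $\mu=\beta^{1/5}$, $K=\lfloor c\log(1/\mu)/\Lambda\rfloor$ and $T=\lceil\mu^{-1/2}\rceil$. Consider all averages $P$ of $T$ terms of the form
$$\pm\mu^{-1/8}\prod_{i\in S}(\mathbf 1_{i\in Y}-p'),\qquad|S|\le K.$$
Let $H_P$ minimize $\|H^{\le K}-P\|_2$ among the $[-1,1]$-valued functions $H$ of the coordinates occurring in $P$. If there are several minimizers, take the unique one of least norm.

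The vector $(H_P(Y(u^{(j)})))_j$ is determined by the form of $P$ on at most $KT$ formal variables, together with the pairs $(a_i,v_i)\in\mathbb Z_N^2$ of the coordinates substituted for them. The set $\mathcal H$ of these vectors therefore has $\log|\mathcal H|=O((K+1)T\log N)=O(\varepsilon^{-1/2})$.

**One candidate is accurate.** Suppose $\nu\le\sqrt\varepsilon$. Apply Lemma 4.2 with tolerance $\gamma/4$, and then Theorem 4.1(a) to $F'$. For small $c$, we get $w(P_K)\le\mu^{-1/8}$ and $\|g'^{\le K}-P_K\|_2\le\mu^{1/8}$. So $P_K$ is a convex combination of the allowed terms. Sampling $T$ of them independently shows that some $P$ has $\|P-P_K\|_2\le\mu^{1/8}$.

The conditional expectation of $g'$ given the coordinates of $P$ competes with $H_P$, and achieves error at most $2\mu^{1/8}$. Hence $\|(g'-H_P)^{\le K}\|_2\le4\mu^{1/8}$.

With two classes, $G'=F'_y-1/2$ is $M_{\lambda'}$ applied to a function bounded by $1$, where $\lambda'=1-q/2$. We use the change-of-basis identity of Jin et al., which can be checked one coordinate at a time:
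$$M_{\lambda'}\chi_S^{(\lambda'p')}=\Big(\frac{\lambda'(1-p')}{1-\lambda'p'}\Big)^{|S|/2}\chi_S^{(p')}.$$
Here superscripts indicate the bias. It gives $\|G'^{>K}\|_2\le\lambda'^{(K+1)/2}$. Since $(g'-H_P)G'=|g'-H_P|\,|G'|$,
$$\frac\gamma8\big(\mathbb E|g'-H_P|-2\mu\big)\le\langle g'-H_P,G'\rangle\le4\mu^{1/8}+2\lambda'^{(K+1)/2}.$$
Consequently, for each $j$,
$$\mathbb E\big|V_j-H_P(Y(u^{(j)}))\big|\le\varepsilon/8+\nu+2\mu+\mathbb E|g'-H_P|\le\eta:=C\gamma^{-1}\varepsilon^{cq/\Lambda}.$$
We may take $\eta\ge\sqrt\varepsilon$.

**Fitting and correcting.** Let $N_1=\lceil C_1\eta/\varepsilon^2\rceil$, for a large absolute constant $C_1$. Define the loss $\mathcal L(H)=\frac1N\sum_j|V_j-H_j|$. Sample $N_1$ indices independently, and choose $\hat H\in\mathcal H$ with the least empirical loss $\hat{\mathcal L}$.

For each $H$, the Chernoff moment bound gives $\mathbb E\exp\big(\tfrac{N_1}2[(1-e^{-1})\mathcal L(H)-\hat{\mathcal L}(H)]\big)\le1$. Summing over $\mathcal H$ and applying Jensen's inequality,
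$$(1-e^{-1})\,\mathbb E\mathcal L(\hat H)\le\mathbb E\min_H\mathcal L(H)+O(\varepsilon^{-1/2}/N_1).$$

Output the mean of $\hat H$ over all $N$ points, plus the mean of $V_j-\hat H_j$ over $N_1$ fresh indices. This is an unbiased estimate of the average vote, with conditional variance at most $2\mathcal L(\hat H)/N_1$. If $\nu\le\sqrt\varepsilon$, its expected error is at most $C\sqrt{\eta/N_1}\le\varepsilon/16$. If $\nu>\sqrt\varepsilon$, it is at most $2/\sqrt{N_1}\le\nu/4$. In both cases the total expected error is at most $(\nu+\varepsilon)/4$, and at most $2N_1$ votes were computed. □

### C.2. The Lower Bounds

We use the following standard fact. Let bits be independent with common mean $1/2+\eta$ or $1/2-\eta$, where $\eta\le1/4$. Deciding which case holds, with probability $0.7$, requires reading $\Omega(\eta^{-2})$ bits, even adaptively. Indeed, each new bit adds $O(\eta^2)$ to the relative entropy of the transcripts, and Pinsker's inequality applies.

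*Proof of Theorem 4.5.* (a) Let $M=\lceil\varepsilon^{-2}\rceil$ and $a_0=\varepsilon^{10q}/100$. Let $w$ be the least integer with $a:=M(1-p_0)^w\le a_0$. Then $a\ge a_0/2$. Choose disjoint blocks $S_1,\dots,S_M\subseteq[d]$ of size $w$, and hidden bits $b_1,\dots,b_M$.

The classifier is a variant of the tribes function. It outputs class 2 if exactly one block $S_j$ has no visible feature and $b_j=1$. Otherwise it outputs class 1. Then $y=1$, and each query depends on at most one hidden bit.

Let $V(A)=\sum_{j:A\cap S_j\ne\emptyset}q^{|A\cap S_j|}$. This bounds the probability that masking empties a further block. If $V(A)\le1/5$, the smoothed and base predictions agree at $A$, and $|G(A)|\ge3/10>\gamma$.

When $q=0$ we have $V=0$. Otherwise, let $A$ be $p_0$-random. Then $V$ is a sum of independent terms in $[0,q]$. Using $1+qz\le(1+z)^{2q}$ for $z=p_0/(1-p_0)\le1$, and $q\le1/20$,
$$\mathbb EV\le a(1+qz)^w\le a^{1-2q}M^{2q}\le\varepsilon^{5q}/50.$$
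The Chernoff bound gives $\Pr[V>1/5]\le(5e\,\mathbb EV)^{1/(5q)}\le\varepsilon/2$. In either case, exactly one block is empty with probability at least $a(1-a)\ge0.49a_0$.

For $A\sim\Delta_r$, we have $|A|/d\to p_0$ in probability. So the law of $A$ on the $Mw$ block coordinates converges to the $p_0$-random law. For large $d$, therefore, $\Pr_{\Delta_r}[V>1/5]\le\varepsilon$, and exactly one block is empty with a known probability $a'\ge a_0/3$. By symmetry, both $\tau^-$ and $\tau^+$ are within $\varepsilon$ of $1-a'\bar b$, where $\bar b$ is the mean of the bits.

A certificate thus determines $\bar b$ within $\eta=600\varepsilon^{1-10q}\le1/8$. Draw the bits independently with mean $1/2\pm2\eta$. By Chebyshev's inequality, $\bar b$ is at distance less than $\eta$ from its mean with probability at least $0.99$. So the algorithm identifies the sign with probability at least $0.74$, and it makes $\Omega(\eta^{-2})=\Omega(\varepsilon^{-2+20q})$ queries.

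(b) Give each $j\in[d]$ a hidden bit $b_j$. Output class 2 exactly when there is a visible feature and the first one has bit $1$. Again, each query depends on at most one bit. Masking keeps the first visible feature with probability $\lambda\ge0.95$, so there are no near ties. Hence
$$\tau^-=\tau^+=1-\sum_jw_jb_j,\qquad w_j=\Pr_{\Delta_r}[\min A=j]\le r/d,\qquad\sum_jw_j\ge\tfrac12.$$
Draw the bits with mean $1/2\pm4\varepsilon$. The two expected rates differ by at least $4\varepsilon$, and each rate has variance at most $r/(4d)\le\varepsilon^2/100$. A certificate therefore identifies the sign with probability at least $0.74$, which requires $\Omega(\varepsilon^{-2})$ queries. □
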